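# Subquadratic Exact Design of Balanced Fixed-rate Two-description Scalar Quantizers with Convex Codecells

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the design of an optimal balanced fixed-rate two-description scalar quantizer with $K$ convex codecells per side, for a source of $N$ symbols and a monotone distortion measure. The algorithms of Dumitrescu and Wu take $O(KN^2)$ time, or $O(N^2)$ time per trial Lagrangian multiplier. We give an exact deterministic algorithm that uses $N^{1+o(1)}\min\{K,N^{3/4}\}$ arithmetic operations and evaluations of codecell distortions. This is a worst-case bound for arbitrary real data, independent of their magnitude and precision. For squared error it is the total running time in the real-arithmetic model. For any fixed number $M$ of balanced descriptions with convex codecells, the bound is $N^{1+o(1)}\min\{K,N^{1-1/(2M)}\}$. We also extend the convexity of the minimum distortion in $K$ to every $M$.**

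***Index Terms*—Multiple description quantization, convex codecells, Monge property, submodular functions, minimum cut.**

## I. Introduction

The design of multiple description scalar quantizers goes back to Vaishampayan [20], whose iterative method finds a local optimum. For discrete sources and convex codecells, Muresan and Effros [14] obtained the global optimum as a shortest path. Dumitrescu and Wu [8] lowered the cost for two balanced descriptions to $O(KN^2)$, where $N$ is the alphabet size and $K$ is the number of codecells per side. They later proved that the optimal distortion is convex in $K$, and derived a Lagrangian algorithm that takes $O(N^2)$ time per multiplier [9].

The single-description problem is much better understood. Wu [21] solved it in $O(KN)$ time. Faster methods followed [2], [18], and Chi and Lian [5] recently reached $O(N\log N)$ for arbitrary real data. These methods use one threshold as the state of a dynamic program. Two descriptions require a pair of thresholds, and hence quadratically many states. To our knowledge, no subquadratic algorithm for two descriptions has been published.

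This paper gives one, for every $K$ and in the same real-arithmetic model. The algorithm keeps a sparse upper bound on the cost function and repeatedly makes it exact along a few monotone sequences of solutions. We bound the number of refinements by counting combinatorial patterns, so the numerical data play no part in the running time. The gain over $O(KN^2)$ is a factor of at least $N^{1-o(1)}$.

As in [8], [9], optimality is meant among quantizers with convex codecells, a restriction that can increase the distortion [11]. The improvement is asymptotic. The hidden factors are large, and we make no claim about speed at practical sizes.

Section II states the problem and the main theorem. Section III derives a representation of the cost and its convexity. Section IV confines the thresholds to ranges of small total length. Sections V and VI develop the sparse bound and its refinement. Section VII treats large $K$ and $M$, and Section VIII concludes. The longer proofs are in the appendices.

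## II. Problem Formulation and Existing Algorithms

The source takes values $x_1<\dots<x_N$ with probabilities $p_i$. The convex codecell $(a,b]$ consists of $x_{a+1},\dots,x_b$. Its distortion is
$$D(a,b]=\min_y\sum_{a<i\le b}p_i\,d(x_i,y),$$
where $y$ ranges over the permitted reproduction values. The measure $d\ge0$ is *monotone*: $d(x,y)$ does not decrease as $y$ moves away from $x$ on either side. By [22, Lemma 4], this implies the Monge inequality
$$D(a,b]+D(a',b']\le D(a,b']+D(a',b],\qquad a\le a'\le b\le b'. \tag{1}$$

There are $M\ge2$ side quantizers, each with $K\le N$ convex codecells. They are *balanced*: each set of $j$ descriptions has the same probability $\pi_j$ of being the set received. Let $Q_A$ be the common refinement of the side partitions in a set $A$, and let $D(Q_A)$ be the sum of its codecell distortions. We minimize
$$\bar D=\pi_0D_0+\sum_{A\ne\emptyset}\pi_{|A|}D(Q_A),$$
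where $D_0$ is a constant. The case $M=2$ is the problem of [9].

For $M=2$, the algorithm of [14] takes $O(K^2N^3)$ time and that of [8] takes $O(KN^2)$. The Lagrangian algorithm [9] needed $O(\log K)$ multipliers in experiments. Its proved bound is $O(K+\log N)$ multipliers for squared error and finely discretized densities, and $O(N)$ in general. For more descriptions, the exponent of $N$ in [14] grows with $M$.

We charge unit time for an arithmetic operation, a comparison, or an evaluation of $D(a,b]$. For squared error, prefix sums give each $D(a,b]$ in constant time after $O(N)$ preprocessing. For other measures, the cost of the evaluations must be added.

**Theorem.** For balanced fixed-rate quantizers with convex codecells and a monotone distortion measure, the following hold.

i) For every $M$, the minimum of $\bar D$ is a convex function of $K$.

ii) For fixed $M$, an optimal quantizer can be found deterministically in time
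$$N^{1+o(1)}\min\{K,\;N^{1-1/(2M)}\}.$$
In particular, two descriptions require at most $N^{7/4+o(1)}$ time for every $K$.

iii) If $M$ is part of the input, time $(MK)^{O(1)}N^{1+o(1)}$ suffices.

We use three published algorithms, all deterministic.

- The row minima of an $r\times r'$ Monge matrix can be found in $O(r+r')$ time [1].
- The $k$th largest entry of $q$ sorted lists can be found with $O(q\log(k+2))$ operations and entry inspections [12].
- A maximum flow in a network with $m$ arcs and integer capacities at most $U$ can be found in $m^{1+o(1)}\log(U+1)$ time [4, Theorem 1.1].

## III. Height Representation and Convexity

Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum, and $z^+=\max\{z,0\}$. A function $g$ is *submodular* if $g(u\wedge v)+g(u\vee v)\le g(u)+g(v)$.

Set $D(a,b]=0$ for $a\ge b$. For $i\le j$, define
$$c_{ij}=D(i-1,j]-D(i,j]-D(i-1,j-1]+D(i,j-1].$$
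These numbers are nonnegative, by (1) and $D\ge0$. Telescoping gives
$$D(a,b]=\sum_{a<i\le j\le b}c_{ij},\qquad 0\le a,b\le N. \tag{2}$$
The indicator of $\{a<i,\ b\ge j\}$ is submodular in $(a,b)$. Hence $D$ is submodular on the whole square.

For integers $z\ge0$, let
$$\phi(z)=\sum_{j=1}^M\pi_j\binom{(M-z)^+}{j}.$$
This function is convex and nonincreasing, and it vanishes for $z\ge M$. Therefore $\phi(z)=\sum_{r=1}^M\omega_r(r-z)^+$, where $\omega_r=\phi(r-1)-2\phi(r)+\phi(r+1)\ge0$.

A *height vector* is a nondecreasing integer vector $h=(h_1,\dots,h_N)$. Define
$$\Psi(h)=\sum_{i\le j}c_{ij}\phi(h_j-h_i),\qquad \Phi(k)=\min_{0\le h\le k}\Psi(h).$$
For thresholds $t\in\{0,\dots,N\}^k$, not necessarily sorted, put $t_l=0$ for $l\le0$ and $t_l=N$ for $l>k$. Define
$$F(t)=\sum_{r=1}^M\omega_r\sum_{l=1-r}^{k}D(t_l,t_{l+r}]. \tag{3}$$

**Proposition 1.** The minimum of $F$ is $\Phi(k)$. For $k=M(K-1)$, the minimum of $\bar D$ is $\pi_0D_0+\Phi(k)$. It is attained by sorting a minimizer of $F$ and assigning its thresholds to the descriptions cyclically.

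*Proof.* Let $h_i$ count the thresholds $t_1,\dots,t_k$ smaller than $i$. Every height vector in $[0,k]$ arises in this way, from $t_l=\#\{i:h_i<l\}$. Fix $i\le j$. Exactly $z=h_j-h_i$ thresholds lie in $[i,j)$.

At least $(r-z)^+$ residue classes of indices modulo $r$ contain none of these thresholds. Each such class has an index $l$ with $t_l<i$ and $t_{l+r}\ge j$. When $t$ is sorted, there are exactly $(r-z)^+$ such indices. By (2), $F(t)\ge\Psi(h)$, with equality for sorted $t$.

The symbols $x_i,x_j$ share a codecell of $Q_A$ exactly when no description in $A$ has a threshold in $[i,j)$. At most $\min\{z,M\}$ descriptions have one, with equality for the cyclic assignment. So $\bar D\ge\pi_0D_0+\Psi(h)$, with equality for that assignment. Any threshold that produces an empty codecell can be moved to an unused position without increasing $\bar D$. □

The alternation of thresholds for $M=2$ is due to [8], and the index assignment for more descriptions is treated in [10].

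**Proposition 2.** The function $\Phi$ is nonincreasing and convex. If $h$ is optimal for $k'$, then for every $k\ge0$ some $h^*$ optimal for $k$ satisfies $\|h^*-h\|_\infty\le|k-k'|$.

Appendix A proves this by lattice arguments familiar from discrete convex analysis [15]. Part i) of the Theorem follows from Propositions 1 and 2.

## IV. Reduction to Band Problems

Until the end of Section VII, $M$ is fixed. Put
$$L=\lceil\log_2N\rceil+2,\qquad q=2^{\lceil\sqrt{\log_2N}\rceil}.$$
Both $q$ and $L^{O(\log_qN)}$ are $N^{o(1)}$. The same $L$ and $q$ are used in all subproblems.

Split the alphabet into at most $q$ intervals, called *pieces*. Let $\Psi_\nu$ and $\Phi_\nu$ be the functions of piece $\nu$ considered alone. Choose integers $k_\nu\ge0$ with sum $k$ that minimize $\sum_\nu\Phi_\nu(k_\nu)$. Concatenate optimal height vectors for these budgets into a vector $h'$. Shift them so that $h'_1=0$ and $h'$ does not jump between pieces.

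**Proposition 3.** Some height vector $h^*$ optimal for $k$ satisfies $\|h^*-h'\|_\infty\le w$, where $w=6Mq$.

The proof is in Appendix A. For one description, the effect of removing a boundary between pieces is analyzed in [5], and a recursion with subpolynomial overhead appears in [18].

By Proposition 3, it suffices to minimize $F$ subject to
$$\#\{i:h'_i<l-w\}\le t_l\le\#\{i:h'_i<l+w\}. \tag{4}$$
The lengths of these ranges sum to at most $2wN$.

A *band problem* asks for a minimizer of
$$F(t)=\sum_{0<j-i\le M}f_{ij}(t_i,t_j)$$
over an integer box $\alpha\le t\le\beta$ with coordinates in $[0,N]$. Each term is submodular and can be evaluated in constant time. Variable $i$ is *free* if $\alpha_i<\beta_i$, and *fixed* otherwise. Variables outside $1,\dots,k$ are fixed, and terms without a free variable are ignored. The *size* of the box is $\sum_i(\beta_i-\alpha_i)$.

**Proposition 4.** If the size plus $k$ is at most $n\le N^{O(1)}$, a band problem can be solved in time $n\min\{k,n^{1-1/(2M)}\}N^{o(1)}$.

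Sections V–VII prove this proposition. We first show that it implies part ii) of the Theorem.

Consider an interval of $N'$ symbols and a budget $k'$. We may assume $k'\le M(N'-1)$, since steps of $h$ larger than $M$ are useless. A single symbol is trivial. Otherwise, use $\min\{q,N'\}$ pieces of nearly equal length.

By convexity, the savings $\Phi_\nu(l-1)-\Phi_\nu(l)$, $1\le l\le k'$, form a sorted list for each piece. An optimal allocation takes the $k'$ largest savings. Selection, followed by binary search in each list, finds it with $O(qL)$ recursive calls. We then solve the band problem (3), (4), of size $O(qN')$.

The recursion has depth at most $\lceil\log_qN\rceil$. At depth $j$ there are $(O(qL))^j$ calls, each on at most $\lceil N/q^j\rceil$ symbols. So all the band problems together have size and number of variables $N^{1+o(1)}$, and each has at most $MK$ variables. Proposition 4 now gives part ii).

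## V. A Sparse Upper Model

We first recall two consequences of submodularity [19]. If $g(p,y)$ is submodular on a box, then $\min_yg(p,y)$ is submodular in $p$. Also, if $y,y'$ are optimal for $p\le p'$ respectively, then $y\wedge y'$ is optimal for $p$ and $y\vee y'$ is optimal for $p'$.

Given a nondecreasing sequence of at most $N+1$ vectors $p$, we can therefore compute nondecreasing optimal completions $y$ as follows. Solve for the middle vector, and recurse on the two halves in the boxes below and above its solution. We call this a *sweep*. It has at most $L$ levels. Within a level, the ranges of each variable overlap only at endpoints, so the sizes sum to at most the original size. The output is stored as one step function per variable, and a variable that has become fixed needs no further work.

Now consider a term $f=f_{ij}$ whose two variables are free. Give the rectangle $R=(x_0,x_1]\times(y_0,y_1]$ the mass
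$$\mu(R)=f(x_0,y_1)+f(x_1,y_0)-f(x_0,y_0)-f(x_1,y_1).$$
This mass is nonnegative and additive. Partition $(\alpha_i,\beta_i]\times(\alpha_j,\beta_j]$ into rectangles. Let $U_R(x)$ be the mass of $R$ in rows at most $x$, and $V_R(y)$ its mass in columns at most $y$. Define
$$\hat f(x,y)=f(x,\alpha_j)+f(\alpha_i,y)-f(\alpha_i,\alpha_j)-\sum_R\bigl(U_R(x)+V_R(y)-\mu(R)\bigr)^+. \tag{5}$$

Each summand is the classical Fréchet lower bound on the mass of the part of $R$ with rows at most $x$ and columns at most $y$. Replacing the bounds by those masses gives $f$. The function $\hat f$ has three properties.

1. It satisfies $\hat f\ge f$. It is submodular, because each summand is a convex function of a sum of nondecreasing one-variable functions.
2. Refining the partition cannot increase it, because $(\sum z)^+\le\sum z^+$.
3. It equals $f$ at $(x,y)$ unless that point *cuts* some rectangle, meaning $x_0<x<x_1$ and $y_0<y<y_1$.

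We start with one square whose side is the smallest sufficient power of two, clipped to the box. To *record* a nondecreasing sequence of points, we quarter squares until no point of the sequence cuts any of them. From then on, $\hat f=f$ on that sequence.

Let $n_f$ be the sum of the lengths of the two ranges. A nondecreasing sequence cuts at most $n_f/s+1$ squares of side $s$. Recording it therefore adds $O(n_fL)$ to the total perimeter of the partition.

The *model* $\hat F$ is obtained from $F$ by replacing each such term $f$ by $\hat f$.

**Proposition 5.** Let $m\le N^{O(1)}$ bound the size of the box plus the total perimeter of all the partitions. Then $\hat F$, with arbitrary one-variable terms added, can be minimized in $mN^{o(1)}$ time. The same bound holds for a sweep through all values of one variable, including the computation of the minimum values.

The proof, in Appendix B, adapts the flow methods of [16], [7].

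Call a nondecreasing sequence in a box *full* if every value of every coordinate occurs in it.

**Proposition 6.** Let $S$ be a nonempty set of variables, and let $\hat G$ be the minimum of $\hat F$ over the other variables. In time $m|S|^{O(1)}N^{o(1)}$ one can compute a full sequence $C$ of assignments to $S$ and a function $\theta(t)=\sum_{i\in S}\theta_i(t_i)$ such that
$$\min\hat F\le\theta\le\hat G\ \text{ everywhere},\qquad \theta=\hat G\ \text{ on }C. \tag{6}$$

*Proof.* Start with $\hat G$ and take the variables $i\in S$ in turn. By a sweep, compute the minimum $\theta_i(x)$ of the current function subject to $t_i=x$, together with a minimizer. Then subtract $\theta_i(t_i)$.

The first $\theta_i$ is at least $\min\hat F$. All later ones, and all remainders, are nonnegative. Hence the inequalities in (6) hold, and every minimizer found remains a zero of $\hat G-\theta$.

The zeros of a nonnegative submodular function are closed under $\wedge$ and $\vee$. So the bottom and top corners are zeros, and we start $C$ with them. If a value $x$ of variable $i$ is missing, take consecutive $s,s'\in C$ with $s_i<x<s'_i$. Insert $(z\vee s)\wedge s'$, where $z$ is the zero found with $z_i=x$. □

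## VI. Sequence-guided Refinement of the Model

The sequence $C$ tells us where to refine. Fix a point $t$ of a box and a sequence $z=(z^1\le\dots\le z^p)$. Let $z^0$ and $z^{p+1}$ be the bottom and top corners, and define
$$\Lambda_{t,z}(g)=\sum_{l=0}^pg\bigl((t\vee z^l)\wedge z^{l+1}\bigr)-\sum_{l=1}^pg(z^l). \tag{7}$$
This expression is linear in $g$. If $g$ depends on only one coordinate, it telescopes to $g(t)$. Consequently, (6) gives
$$\Lambda_{t,C}(\hat G)\ge\Lambda_{t,C}(\theta)=\theta(t)\ge\min\hat F\qquad\text{for every }t. \tag{8}$$

The next proposition, proved in Appendix C, transfers this bound from the model to the true cost.

**Proposition 7.** Consider a box in $\{0,\dots,N\}^d$, where $d\ge1$, and let $P=d!\,L^{d^2}$. Each pair of a point $t$ and a full sequence $C$ can be assigned one of at most $P$ *patterns*. From $C$ alone, one can compute a family $\mathcal F(C)$ of at most $2dP$ nondecreasing sequences, each indexed by the values of one coordinate. These have the following property.

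If $t$ has the same pattern for $C$ and $C'$, and submodular functions $g,\hat g$ agree at all points of $\mathcal F(C')$, then
$$g(t)\ge\Lambda_{t,C}(\hat g).$$

For use in Section VII, we describe the algorithm with a designated set of *key* variables. Each key variable must lie in a *window* of $M$ consecutive key variables. In this section, all variables are key.

Suppose a box has $\kappa\ge1$ free key variables. Take every $\lceil\kappa/q\rceil$-th one, choose a window containing it, and let $S$ be the union of these at most $q$ windows. The remaining indices form at most $q+1$ runs, called *blocks*. Each block has fewer than $\kappa/q$ free key variables, and no term joins two blocks.

Group the terms into $O(q)$ *parts*:

- The terms that involve a free variable of a given block form one part. Its *boundary* consists of the at most $2M$ variables of $S$ within distance $M$ of the block.
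- Every remaining term is a part by itself. Its boundary consists of its variables in $S$.

Let $G_j$ be the minimum of part $j$ over its block, if it has one, as a function of its boundary. Define $\hat G_j$ in the same way from the model. These functions are submodular, and $\hat G=\sum_j\hat G_j$.

Let $T=qL^{O(1)}$ be one more than the total number of patterns of all the parts.

```
Solve(box)
  if no key variable is free, solve directly and return;
  choose S, form the parts, and start a new model;
  repeat T times
      compute C by Proposition 6;
      for each part, with C projected onto its boundary, do
          for each sequence in the family F(C) do
              find optimal completions for the true terms of the
                  part by a sweep, calling Solve on its block;
              for each term of the part, record the projection
                  of the resulting sequence of solutions;
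  return a minimizer of the model.
```

When all variables are key, the first line applies only to a box with one point. A part without a block needs no recursive calls.

*Correctness.* Assume inductively that the recursive calls are correct. Once an optimal completion of a boundary point $p$ has been recorded, its model cost equals its true cost. Since the model is an upper bound, $\hat G_j(p)=G_j(p)$ from then on.

Fix a minimizer of $F$, and let $t$ be its restriction to $S$. In each round, $t$ and $C$ determine one pattern for each part. Fewer than $T$ rounds can contain the first occurrence of a pattern of some part. So there is a round in which every part repeats one of its earlier patterns. In that round, Proposition 7 and (8) give
$$\min F=\sum_jG_j(t)\ge\sum_j\Lambda_{t,C}(\hat G_j)=\Lambda_{t,C}(\hat G)\ge\min\hat F.$$
Later refinements cannot increase $\hat F$, and $\hat F\ge F$ always. Every minimizer of the final model therefore minimizes $F$.

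*Running time.* Let the box have size $n$. Each term receives $qL^{O(1)}$ recorded sequences, so the total perimeter is $nqL^{O(1)}$. By Propositions 5 and 6, the work outside the recursive calls is $nN^{o(1)}$.

The blocks have total size at most $n$, and each is swept $qL^{O(1)}$ times. The recursive calls thus have total size $nqL^{O(1)}$. The recursion has depth at most $1+\log_q\kappa$, so the total time is
$$n\bigl(qL^{O(1)}\bigr)^{1+\log_q\kappa}N^{o(1)}=n\kappa N^{o(1)}. \tag{9}$$
Since $\kappa\le k$, this proves the first bound in Proposition 4. The same analysis holds for any choice of key variables, provided the direct solution in the first line costs $N^{o(1)}$ per unit of size.

## VII. Many Codecells and Many Descriptions

When $k$ is large, most variables have short ranges. Call a variable *wide* if it has more than $B$ values in the original box. Declare a variable key if it is within distance $M$ of a wide variable or lies outside $1,\dots,k$. The window condition holds, and there are $O(n/B)$ free key variables.

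The other variables form runs, called *gaps*, and no term joins two gaps. The variables of a gap, and its $M$ neighbors on each side, have at most $B$ values each.

For each gap and each assignment of its neighbors, we precompute an optimal completion in the original box. Fix the left neighbors, in one of at most $B^M$ ways. Run a dynamic program through the gap and its right neighbors, whose state is the last $M$ variables.

In one step, fix the $M-1$ variables that stay in the state. The cost is then a Monge matrix in the leaving and entering variables, since only one term involves both. Its minima take linear time. The precomputation for all gaps therefore takes $O(nB^{2M-1})$ time.

We also store back pointers over all distances that are powers of two, at an extra factor of $O(L)$. Any coordinate of a stored completion can then be read in $O(L)$ time.

When Solve meets a box without free key variables, it reads the stored completion at each free variable and clips it to the current range. To justify this, we prove the following invariant for every gap that still has a free variable:

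> For any assignment of the neighbors allowed by the current box, clipping preserves optimality of a completion in the original box.

The invariant is trivial at the start. Since $S$ contains only key variables, a gap lies within one block, and fixing variables outside that block preserves the invariant.

The only other change occurs in a sweep, which passes to the part of the box below or above a computed solution $y$. On the gap, $y$ is optimal for its neighbors within the current box. By the invariant, it is also optimal within the original box. If $u$ is an optimal completion for smaller neighbors, then so is $u\wedge y$. For larger neighbors, the same holds for $u\vee y$. This proves the invariant.

By (9), the total time is now $(nB^{2M-1}+n^2/B)N^{o(1)}$. Taking $B=\lceil n^{1/(2M)}\rceil$ completes the proof of Proposition 4, and hence of part ii) of the Theorem.

For part iii), apply the loop of Solve directly to (3) on $\{0,\dots,N\}^k$, with $S=\{1,\dots,k\}$ and $k=M(K-1)$. There are no blocks and no recursive calls, and every part has $d\le2$. The number of rounds is $(MKL)^{O(1)}$, and the model has size $m=N(MKL)^{O(1)}$. Appendix B minimizes or sweeps it in time $m^{1+o(1)}(MKL)^{O(1)}$. The total is $(MK)^{O(1)}N^{1+o(1)}$.

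## VIII. Conclusion

For any fixed number of balanced descriptions, an optimal fixed-rate quantizer with convex codecells can be computed exactly with a subquadratic number of operations and distortion evaluations. The bound holds at every rate and for arbitrary real data. It is almost linear in $N$ when $K=N^{o(1)}$. We have not determined whether an almost linear bound holds for all $K$ in this model.

## Appendix A. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Since $\phi$ is convex, each function $\phi(h_j-h_i)$ is submodular on height vectors. Hence so is $\Psi$. Adding a constant to $h$ leaves $\Psi$ unchanged.

Monotonicity of $\Phi$ is immediate. For convexity, take optimal vectors for the ranges $[0,k+1]$ and $[1,k]$. Their minimum lies in $[0,k]$ and their maximum lies in $[1,k+1]$. Thus $2\Phi(k)\le\Phi(k+1)+\Phi(k-1)$.

Next, suppose that both endpoints of one range are at most the corresponding endpoints of another. Take an optimal vector for each range. By submodularity, their minimum is optimal for the lower range and their maximum is optimal for the upper range.

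Start with any optimum for $[0,k]$. Take its maximum with $h+\min\{0,k-k'\}$, and then the minimum of the result with $h+\max\{0,k-k'\}$. Both steps preserve optimality for $[0,k]$, and the outcome is within $|k-k'|$ of $h$. □

*Proof of Proposition 3.* Let $\lambda=\max_\nu\{\Phi_\nu(k_\nu)-\Phi_\nu(k_\nu+1)\}\ge0$. By convexity and optimality of the allocation, $k_\nu$ minimizes $\Phi_\nu(l)+\lambda l$ over $l\ge0$.

Define $J(h)=\Psi(h)+\lambda(h_N-h_1)$, and define $J_\nu$ likewise on piece $\nu$. The restriction of $h'$ minimizes $J_\nu$. Also $h'_N\le k$, with equality if $\lambda>0$.

Reducing a step of $h$ that exceeds $M$ by one cannot increase $J$, so $J$ has a minimizer. Among the minimizers, choose $h$ so that $\delta=h-h'$ has the least total variation $\sum_i|\delta_{i+1}-\delta_i|$. Normalize it by $h_1=0$. Between pieces, the step of $\delta$ equals that of $h$, and so lies in $[0,M]$.

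We claim that $\max\delta-\min\delta\le2M$ on each piece. Suppose this fails on piece $\nu$, with first symbol $a$ and last symbol $b$. Then there is an integer $\ell\in(\min\delta,\max\delta]$ such that
$$\ell\notin(\delta_a,\delta_a+M]\cup(\delta_b-M,\delta_b].$$
On the piece, let $e$ be the indicator of $\delta\ge\ell$. Extend it by $e_a$ to the left and by $e_b$ to the right. Replace $h$ by $h-e$, and replace $h'$ on the piece by $h'+e$.

Consider $i<j$ in the piece with $e_i\ne e_j$. The larger of $h_j-h_i$ and $h'_j-h'_i$ falls by one, and the smaller rises by one. So both new vectors are nondecreasing. By convexity, the sum of the two values of $\phi$ does not increase.

The term of any other pair $i<j$ can increase only if $e_i=0$ and $e_j=1$. There are two cases.

- If $i<a$, then $\delta_a<\ell$, and hence $\ell>\delta_a+M$. Thus $h_j-h_i\ge\delta_{\min\{j,b\}}-\delta_a>M$.
- If $j>b$, then $\ell\le\delta_b$, and hence $\ell\le\delta_b-M$. Thus $h_j-h_i\ge\delta_b-\delta_{\max\{i,a\}}>M$.

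In both cases the term stays zero. The changes in the two $\lambda$ terms cancel, so
$$J(h-e)+J_\nu(h'+e)\le J(h)+J_\nu(h').$$
Hence $h-e$ minimizes $J$. But $\delta-e$ has smaller total variation than $\delta$, a contradiction.

It follows that $\|h-h'\|_\infty\le3Mq$. If $\lambda=0$ and $h_N\le k$, then $h$ is already optimal for $k$. Otherwise $|h_N-k|\le3Mq$. Since $h$ is optimal for the budget $h_N$, Proposition 2 finishes the proof. □

## Appendix B. Minimization of the Model

A set of nodes in a digraph is *closed* if no arc leaves it. A *chain* is a linearly ordered set of nodes with an arc from each node to the next lower one.

We consider digraphs with at most $m$ nodes and arcs whose nodes are partitioned into chains. The chains are the vertices of a rooted forest of depth $H$. Every arc joins *related* chains, meaning that they are equal or one is an ancestor of the other.

The next two lemmas follow the scheme of Orlin [16] and of Dadush, Orlin, Sidford and Végh [7]. The latter treat forests whose vertices are single nodes. Here a vertex is a whole chain.

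**Lemma 1.** The following operations can be supported in amortized time $(H\log m)^{O(1)}$ per inserted arc or queried node.

i) Insert an arc between related chains.

ii) Given a node set $A$, return a *cover*. This is a graph with $O(|A|H)$ arcs and the same reachability among the nodes of $A$. Each of its arcs joins related chains and represents a path of the current graph.

*Proof.* Assign each arc to the deeper of its two chains. For a chain $c$, let $E_c$ consist of all chain arcs and all arcs assigned within the subtree of $c$. Let $\mathrm{Anc}(c)$ consist of $c$ and its ancestors.

For each ordered pair of chains in $\mathrm{Anc}(c)$, store the reachability relation between them in $E_c$. This relation is preserved by raising the start or lowering the end. Its undominated pairs therefore form a monotone list, which we keep in a search tree. Pairs implied by a single chain are left implicit.

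Let $v$ lie in the subtree of $c$ or in $\mathrm{Anc}(c)$. For each chain of $\mathrm{Anc}(c)$, we can find the highest node reached from $v$ in $E_c$. If $v$ lies in $\mathrm{Anc}(c)$, this is a lookup. Otherwise let $c'$ be the child of $c$ toward $v$. Until its first visit to $\mathrm{Anc}(c)$, a path from $v$ uses only $E_{c'}$. So the answers for $c$ follow from those for $c'$ by $O(H^2)$ lookups. The lowest nodes that reach $v$ are found symmetrically.

To insert $(v,v')$, consider the at most $H$ sets $E_c$ that receive it. For each, first compute the lowest nodes reaching $v$ and the highest nodes reached from $v'$, in the old graph. Then add the resulting $O(H^2)$ pairs and discard dominated pairs. This is correct because a simple path uses the new arc at most once.

To build a cover, take each $v\in A$ and each chain $c$ that contains $v$ or is an ancestor of its chain. Add an arc from $v$ to the highest node of $c$ that it reaches in $E_c$. Add an arc to $v$ from the lowest node of $c$ that reaches it in $E_c$. Omit either arc if there is no such node. Finally, join consecutive used nodes of each chain downward.

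Any path between two nodes of $A$ has a topmost chain $c$, which is an ancestor of all its other chains. The path lies in $E_c$, so the cover reproduces the connection through $c$. □

**Lemma 2.** For arbitrary real node weights $w$, a closed set of minimum weight can be found in time $m^{1+o(1)}H^{O(1)}$.

*Proof.* Add a root chain with two nodes $\bot<\top$ of weight zero. Consider only closed sets that contain $\bot$ and omit $\top$. Let $\Gamma=O(mH)$ bound the number of arcs in the networks below.

The algorithm inserts only arcs that leave no optimal set. It changes the weights only in ways that add the same constant to the weight of every remaining closed set. The optimal sets therefore never change. Once all weights are zero, the nodes reachable from $\bot$ form an optimal set.

In one phase, put
$$\Delta=\max_v|w(v)|,\qquad \epsilon=\frac{\Delta}{6m\Gamma},\qquad A=\{v:|w(v)|\ge\epsilon\}.$$
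The set $A$ is read from a search tree ordered by $|w|$. Round $w/\epsilon$ toward zero, by binary search, to obtain integers $\tilde w$. They vanish outside $A$.

Take a cover of $A\cup\{\bot,\top\}$, and give its arcs capacity $1+\sum|\tilde w|$. Add a *terminal arc* of capacity $|\tilde w(v)|$ for each $v\in A$. It goes from $\bot$ to $v$ if $\tilde w(v)<0$, and from $v$ to $\top$ otherwise. Compute a maximum flow from $\bot$ to $\top$. All capacities are integers bounded by a polynomial in $m$.

The closed sets of the cover and of the graph have the same intersections with $A$. The cut capacity of a closed set is its $\tilde w$-weight plus a constant [17]. Rounding changes the weight of any set by at most $m$ units. So the cut of any $w$-optimal set exceeds the flow value by at most $2m$. This excess is the unused capacity leaving the cut plus the flow entering it. We may therefore make two kinds of insertions.

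- Call a cover arc *heavy* if its flow exceeds $2m$. It enters no optimal set, so insert its reverse.
- A terminal arc with more than $2m$ unused capacity leaves no optimal set, so insert it.

Consider the connected components formed by the heavy arcs, including isolated nodes. Every closed set now contains all or none of each component.

If a component contains $\bot$, $\top$, or an endpoint of an inserted terminal arc, its side is decided. Set the weights of its nodes in $A$ to zero.

In any other component, move the weights of its nodes in $A$ to one of them. By flow conservation, their total $\tilde w$-weight is at most $2m\Gamma$ in absolute value. Their total $w$-weight is then at most $(2m\Gamma+m)\epsilon\le\Delta/2$ in absolute value. Thus $\Delta$ at least halves in each phase.

Count an *event* whenever a node of $A$ lies in a decided component or shares a component with another node of $A$. In each phase, the number of nonzero weights falls by at least half the number of events. So there are at most $2m$ events in all.

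Between its events, a node keeps its weight. It belongs to $A$ only while $|w(v)|\le\Delta\le6m\Gamma|w(v)|$, which lasts $O(\log m)$ phases. Hence $\sum|A|=O(m\log m)$ over all phases. Lemma 1 and the integer maximum flow bound give the stated time. □

*Proof of Proposition 5.* We reduce minimization of the model on any sub-box $[\alpha',\beta']$ to Lemma 2. As in [13], represent a free variable $i$ by a chain of nodes $(i,x)$, $\alpha'_i<x\le\beta'_i$. Membership of $(i,x)$ in the closed set means $t_i\ge x$. Its weight is the increment from $x-1$ to $x$ of all one-variable terms in $t_i$, including those in (5).

The contribution of a rectangle to (5) is
$$\min_{\zeta\in\{0,1\}}\zeta\bigl(\mu(R)-U_R(t_i)-V_R(t_j)\bigr).$$
It is constant unless $R$ has a row in $(\alpha'_i,\beta'_i]$ or a column in $(\alpha'_j,\beta'_j]$. In that case, create a node $\zeta_R$ of weight $\mu(R)-U_R(\alpha'_i)-V_R(\alpha'_j)$. For each such row $x$, create a node of weight $U_R(x-1)-U_R(x)\le0$, with arcs to $\zeta_R$ and $(i,x)$. Do the same for columns. For given $t$, minimizing over the added nodes gives exactly the contribution of $R$.

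To form the forest, list the free variables in order. Put the middle $M$ on a path from the root, and attach below it the forests for the two remaining halves. Variables that share a term are then related. Attach $\zeta_R$ below the deeper of its free variables, and attach its row and column nodes below it. Each added node is a chain by itself. The depth is $O(M\log(k+2))$.

Within one level of a sweep, no row or column belongs to two sub-boxes. The graphs of that level therefore have total size $O(m)$, and Lemma 2 gives the time bound.

Finally, the minimizers returned by a sweep are nondecreasing. We obtain their values by moving through them in unit steps, updating only the rectangles that contain the row or column crossed. This takes $O(m)$ updates in all. □

## Appendix C. Proof of Proposition 7

We fix $t$ and write $\Lambda_z$ for $\Lambda_{t,z}$.

**Lemma 3.** Let $g$ be submodular.

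i) Inserting a point into $z$, keeping it nondecreasing, cannot increase $\Lambda_z(g)$. Repeating a point does not change it. In particular, $g(t)\ge\Lambda_z(g)$.

ii) Let $z,s$ be nondecreasing sequences of the same length, with each coordinate $z^l_b$ between $t_b$ and $s^l_b$. Then $\Lambda_z(g)\ge\Lambda_s(g)$.

*Proof.* Insert $y$ between $z^l$ and $z^{l+1}$, and put $x=(t\vee z^l)\wedge z^{l+1}$. The change in (7) is
$$g(x\wedge y)+g(x\vee y)-g(x)-g(y)\le0.$$
It is zero if $y=z^l$. The empty sequence gives $g(t)$. This proves i).

For ii), put $u^l=(z^l-t)^+$ and $v^l=(t-z^l)^+$, and define $\bar u^l,\bar v^l$ from $s$ in the same way. Then $u^l\le\bar u^l$ and $v^l\le\bar v^l$, and the supports of $\bar u^l$ and $\bar v^l$ are disjoint. We have
$$\Lambda_z(g)=g(t-v^1)+\sum_{l=1}^p\bigl[g(t+u^l-v^{l+1})-g(t+u^l-v^l)\bigr].$$
Each bracket is an increment in the direction $v^l-v^{l+1}\ge0$. Replacing $u^l$ by $\bar u^l$ raises only other coordinates, so by submodularity it cannot increase the bracket.

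After these replacements, regroup the sum as
$$g(t+\bar u^p)-\sum_{l=1}^p\bigl[g(t+\bar u^l-v^l)-g(t+\bar u^{l-1}-v^l)\bigr].$$
Each bracket is now an increment in the direction $\bar u^l-\bar u^{l-1}\ge0$. Replacing $v^l$ by $\bar v^l$ lowers only other coordinates, so it cannot decrease the bracket. The resulting expression is $\Lambda_s(g)$. □

The *level* of an integer in $[1,N]$ is the exponent of the largest power of two dividing it. Zero has level $L-1$. Between two distinct integers of equal level there is one of higher level. Hence the closed interval with endpoints $x,y$, in either order, contains a unique integer of highest level. Denote it by $\rho(x,y)$. We use two facts.

- Given its level $v$, we recover $\rho(x,y)$ by rounding the lower endpoint up to a multiple of $2^v$. We also recover it by rounding the upper endpoint down.
- For fixed $x$, $\rho(x,y)$ is nondecreasing in $y$. Indeed, extending an interval either keeps its integer of highest level or moves it into the added portion.

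*Proof of Proposition 7.* Let $\sigma_a(x)$ be the least point of $C$ whose coordinate $a$ equals $x$. It is nondecreasing in $x$. Renumber the coordinates so that
$$\sigma_1(t_1)\le\dots\le\sigma_d(t_d).$$
For $1\le a<d$ and $1\le b\le d$, define
$$\xi_a=\rho\bigl(t_a,\ \sigma_{a+1}(t_{a+1})_a\bigr),\qquad s^a=\sigma_a(\xi_a),\qquad z^a_b=\rho(t_b,s^a_b).$$
Since $t_a\le\xi_a\le\sigma_{a+1}(t_{a+1})_a$, we have $\sigma_a(t_a)\le s^a\le\sigma_{a+1}(t_{a+1})$. So $s$ is nondecreasing, and by the second fact so is $z$. Moreover,
$$t_b\le z^a_b\le s^a_b\quad(b\le a),\qquad s^a_b\le z^a_b\le t_b\quad(b>a). \tag{10}$$

The *pattern* consists of the ordering of the coordinates and the levels of all $\xi_a$ and $z^a_b$. There are at most $d!\,L^{d^2}$ patterns. By (10) and the first fact, **$t$ and the pattern determine $z$, without reference to $C$.**

By (10), the points at which $\Lambda_z$ evaluates a function are $z^1,\dots,z^{d-1}$ and
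$$y^a=(z^{a-1}_1,\dots,z^{a-1}_{a-1},\ t_a,\ z^a_{a+1},\dots,z^a_d),\qquad 1\le a\le d.$$
Given $C$ and the pattern, both $y^a$ and $z^a$ can be computed from the single number $t_a$:

1. If $a<d$, round $t_a$ up to obtain $\xi_a$.
2. If $a>1$, round $\sigma_a(t_a)_{a-1}$ down to obtain $\xi_{a-1}$.
3. Apply $\sigma_a$ and $\sigma_{a-1}$ to obtain $s^a$ and $s^{a-1}$.
4. Round their coordinates, in the directions given by (10), to obtain $z^a$ and $z^{a-1}$.

Now replace $t_a$ in these steps by a running value of coordinate $a$, and clip each rounded number to its range. Every step is nondecreasing. So this produces nondecreasing sequences that pass through $y^a$ and $z^a$.

Let $\mathcal F(C)$ consist of these sequences, for all $a$ and all patterns. It has at most $2dP$ members and depends only on $C$. Once the maps $\sigma_a$ are tabulated, each point takes $O(dL)$ time to compute.

Suppose that $t$ has the same pattern for $C$ and $C'$. Then both give the same $z$, and every point used by $\Lambda_z$ occurs in $\mathcal F(C')$. Let $s$ be the sequence constructed from $C$. Its points belong to $C$, so Lemma 3 gives
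$$g(t)\ge\Lambda_z(g)=\Lambda_z(\hat g)\ge\Lambda_s(\hat g)\ge\Lambda_C(\hat g).\qquad\square$$
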